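# Approximating Any Performance-Robustness Tradeoff Curve in Linear-Quadratic Control with a Strong Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust linear-quadratic control passes from the LQR gain toward $\mathcal H_\infty$ optimality along a family of static gains $K_\gamma$. Known bounds on the nominal cost gap of this family decay like $\gamma^{-4}$, but leave the shape of the tradeoff undetermined. We show that this shape obeys only trivial constraints. Take any continuous curve joining the two optima in the plane of nominal and adversarial cost gaps, and any Pareto frontier lying weakly below it. We construct a system with identity cost and noise matrices in which $K_\gamma$ traces that curve and static state feedback has that frontier. This holds to any prescribed accuracy, after rescaling the adversarial axis, for all sufficiently large adversarial budgets. The state dimension and the size of the system matrices are unrestricted. We also show that the norm of the closed-loop gramian can approximate, up to scale, any nonnegative continuous profile, which disproves a monotonicity conjecture of Lee, Zhang, Hassani and Matni. In a five-state example, the nominal cost rises by a factor approaching $9/8$ and then returns exactly to its optimum.

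## 1 Introduction

A controller that guards against worst-case disturbances usually gives up some performance under ordinary noise. Designers manage this conflict by tuning a robustness parameter and inspecting a tradeoff curve. They expect that more robustness costs more, that intermediate settings are sensible compromises, and that the plotted curve is near the best available one.

Lee et al. (2022) made this tradeoff quantitative for linear-quadratic (LQ) control. Their disturbance is the sum of white noise and a causal adversarial signal of bounded power, and their optimal controller is a central $\mathcal H_\infty$ gain $K_\gamma$. They give upper and lower bounds on its nominal cost gap, both of order $\gamma^{-4}$ with system-dependent constants, and they plot nominal against adversarial cost along the family. We ask whether such bounds can be sharpened into a general description of the curve. By constructing systems with prescribed curves, we show that they cannot, and that all three expectations above can fail.

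### 1.1 Contributions

All of our systems have $Q=I$, $R=I$ and $\Sigma_w=I$.

- We determine, up to approximation and scaling, which pairs of a tradeoff curve and a static Pareto frontier can occur (Theorem 1). The curve must be continuous and join the two optima, and the frontier must lie weakly below it. If the dimension, the system matrices and the adversarial budget may be large, nothing else is required. In the same systems, one step of controller memory makes both gaps negligible. The result also covers the tradeoff between the $\mathcal H_2$ and $\mathcal H_\infty$ norms.

- With a single input, the nominal cost gap can approximate, up to scale, any nonnegative continuous function of $\gamma_\infty^2/\gamma^2$ that vanishes at zero, even when $\|A\|$ and $\|B\|$ are arbitrarily small (Theorem 2). Here $\gamma_\infty$ is the optimal $\mathcal H_\infty$ level. Hence no estimate that is monotone in $\gamma$ is accurate to a universal factor.

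- The upper bound of Lee et al. contains the norm of the closed-loop gramian, and they raise the conjecture that it is monotone in $\gamma$. We show that it can approximate, up to scale, any nonnegative continuous profile (Theorem 3). Both failures of monotonicity persist, by arbitrarily large factors, for controllable systems (Corollary 1).

### 1.2 Related Work

The closest results are those of Lee et al. (2022), extended to output feedback synthesis and to estimation in Lee et al. (2023). Al Makdah et al. (2020) establish a tradeoff in perception-based control. In linear regression with ample data, adversarial training approaches the Pareto frontier (Javanmard et al., 2020). Theorem 1 rules out a general analogue for LQ control.

Central controllers are also minimum entropy controllers (Mustafa and Glover, 1990). Ushida and Kimura (1996) disproved a monotonicity conjecture of Mustafa and Glover about them, and Foias and Frazho (1992) bound the total $\mathcal H_2$ norm of central solutions in commutant lifting. Over dynamic linear controllers, tradeoffs between closed-loop norms are convex (Boyd and Barratt, 1991); see Malik et al. (2024) for the optimal mixed controller. Dynamic state feedback can outperform static gains in mixed problems (Rotea and Khargonekar, 1991). Over static gains, the surrogate cost of Bernstein and Haddad (1989) has no spurious stationary points (Pai et al., 2026). We work with the true nominal cost, and know of no earlier characterization of its possible curves or frontiers.

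Our statements are modeled on results that prescribe the convergence curve of GMRES (Greenbaum et al., 1996) and the generalization curve of least squares (Chen et al., 2021). Formula (6) below is a scalar relative of the central completion formula of Davis et al. (1982).

**Notation:** We write $\|\cdot\|$ for the Euclidean, spectral and $\ell^2$ norms, and $\|\cdot\|_F$ for the Frobenius norm. The $\mathcal H_2$ and $\mathcal H_\infty$ norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. For stable $A$, let $W_\infty(A,I)=\sum_{t\ge0}A^t(A^t)^\top$. We set $x_+=\max\{x,0\}$ and $\mathbb R_+=[0,\infty)$. An update written $y^+=\cdots$ specifies rows of $Ax+Bu$. Every state also receives its own disturbance, which we omit from such formulas.

## 2 Adversarially Robust Linear-Quadratic Control

Consider a stabilizable system with $n$ states,
$$x_{t+1}=Ax_t+Bu_t+w_t+\delta_t,\qquad x_0=0,$$
where the $w_t$ are i.i.d. with mean zero and covariance $I$. Controllers are static gains $u_t=Kx_t$ unless stated otherwise. For a stabilizing linear time-invariant controller $K$, let $T_K$ be the closed-loop map from $d=w+\delta$ to $(x,u)$. The nominal and adversarial costs are
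$$\mathrm{NC}(K)=\|T_K\|_2^2,\qquad 
\mathrm{AC}_\varepsilon(K)=\limsup_{T\to\infty}\frac1T\sup_{\delta}\ \mathbb E\sum_{t<T}\big(\|x_t\|^2+\|u_t\|^2\big).$$
The supremum is over causal perturbations with $\sum_{t<T}\|\delta_t\|^2\le T\varepsilon$. Let $\mathrm{AC}_\varepsilon^\star$ and $\gamma_\infty$ be the infima of $\mathrm{AC}_\varepsilon(K)$ and $\|T_K\|_\infty$ over stabilizing static gains.

**Lemma 1.** *Every stabilizing linear time-invariant controller satisfies*
$$\varepsilon\|T_K\|_\infty^2\le \mathrm{AC}_\varepsilon(K)\le(\sqrt\varepsilon+\sqrt n)^2\|T_K\|_\infty^2 .$$

Put $\tau=\gamma^{-2}$. For $0\preceq P\prec\gamma^2I$, the Riccati map $P\mapsto P'$ is defined by
$$x^\top P'x=\|x\|^2+\min_u\big\{\|u\|^2+(Ax+Bu)^\top M(Ax+Bu)\big\},\qquad M=P(I-\tau P)^{-1}.\tag{1}$$
We use two standard facts (Başar and Bernhard, 1995, Chapter 3; Stoorvogel and Weeren, 1994).

- **(F1)** If $\gamma>\gamma_\infty$, the iterates of (1) from $P=I$ are well defined. They converge to a fixed point $P_\gamma\prec\gamma^2I$, which is the unique stabilizing solution.
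- **(F2)** If (1) has a fixed point with $0\preceq P\prec\gamma^2I$, then $\gamma\ge\gamma_\infty$.

The minimizer in (1) at $P_\gamma$ is $u=K_\gamma x$, and $\gamma=\infty$ gives the LQR gain $K_\star$. Lee et al. (2022) minimize $\mathrm{AC}_\varepsilon$ by selecting $\gamma$ according to the budget, with larger budgets giving smaller levels. We study the whole family, indexed by
$$\theta=\gamma_\infty^2/\gamma^2\in[0,1).$$

Our examples belong to a class in which (1) splits into scalar equations. Pair each input $u$ with a state $\xi$ of its own, and call $(u,\xi)$ a *cell*. The system is *cellular* if every coordinate of $Ax+Bu$ depends only on one cell, or only on one unpaired state.

**Lemma 2.** *For a cellular system and $\gamma\in(\gamma_\infty,\infty]$, we have $P_\gamma=\operatorname{diag}(p_j)$. Put $m_j=p_j/(1-\tau p_j)>0$. On each cell, $K_\gamma$ sets $u=\kappa\xi$, where*
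$$\kappa=-\frac{\sum_jm_jB_{ju}A_{j\xi}}{1+\sum_jm_jB_{ju}^2},\qquad 
p_\xi=1+\min_{k}\Big\{k^2+\sum_jm_j(A_{j\xi}+B_{ju}k)^2\Big\}.\tag{2}$$
*An unpaired state $y$ has $p_y=1+\sum_jm_jA_{jy}^2$. Conversely, if these equations have a solution with all $p_j\in[0,\gamma^2)$, then $\gamma\ge\gamma_\infty$.*

Our basic component is a *penalty* on a cell $(u,\xi)$. It has a weight $\omega\ge0$, a target $k$ and an amplification $\lambda\ge0$, and consists of two new states:
$$o^+=\sqrt{\frac{\omega}{1+\lambda^2}}\,(u-k\xi),\qquad \bar o^+=\lambda o.$$
Under nominal noise, its stationary cost is
$$\mathbb E\,o^2+\mathbb E\,\bar o^2=2+\lambda^2+\omega\,\mathbb E(u-k\xi)^2.\tag{3}$$
Lemma 2 gives $p_{\bar o}=1$ and $p_o=1+\lambda^2/(1-\tau)$. The penalty therefore contributes $\omega\psi_\lambda(u-k\xi)^2$ to the minimization in (1), where
$$\psi_\lambda=\frac{1+\lambda^2-\tau}{(1+\lambda^2)\big((1-\tau)^2-\lambda^2\tau\big)}.\tag{4}$$
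If $\lambda^2=q\Lambda^2$, $\Lambda\to\infty$ and $\gamma_\infty/\Lambda\to1$, then
$$\psi_\lambda\to\frac1{1-q\theta}\quad\text{uniformly where $q\theta$ is bounded below $1$.}\tag{5}$$
For a cell that drives only penalties, (2) becomes
$$\kappa=\frac{\sum_j\omega_j\psi_{\lambda_j}k_j}{1+\sum_j\omega_j\psi_{\lambda_j}}.\tag{6}$$

Thus the adversary inflates each penalty at its own rate. Since targets may have either sign, the next lemma lets us steer $\kappa$ along any path.

**Lemma 3.** *For every $f\in C[0,1]$ and $\zeta>0$, there are finitely many $q_j\in(0,\frac12]$ and $c_j\in\mathbb R$ with $\big|\sum_jc_j/(1-q_j\theta)-f(\theta)\big|\le\zeta$ on $[0,1]$. If $f(0)=0$, one may also require $\sum_jc_j=0$.*

## 3 Performance-Robustness Tradeoff Curves

We first prescribe the tradeoff curve and the Pareto frontier together. We then turn to two quantities in the bounds of Lee et al. Complete proofs are in the appendices.

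### 3.1 Curves and Pareto Frontiers

Given a scale $\beta>0$, record the two cost gaps of a controller as
$$\Phi_\varepsilon(K)=\Big(\mathrm{NC}(K)-\mathrm{NC}(K_\star),\ \frac{\mathrm{AC}_\varepsilon(K)-\mathrm{AC}_\varepsilon^\star}{\beta\varepsilon}\Big).$$
For $\varepsilon=\infty$, define the second coordinate as $(\|T_K\|_\infty^2-\gamma_\infty^2)/\beta$. The specifications that static feedback can meet form the region
$$\mathcal R_\varepsilon=\{\Phi_\varepsilon(K):K\text{ static and stabilizing}\}+\mathbb R_+^2,$$
whose lower boundary is the Pareto frontier.

Call a pair $(\pi,U)$ *admissible* if

- $\pi:[0,1]\to\mathbb R_+^2$ is continuous, with $\pi(0)=(0,1)$ and $\pi(1)=(1,0)$;
- $U\subseteq\mathbb R_+^2$ is closed, contains the image of $\pi$, and satisfies $U+\mathbb R_+^2=U$.

These conditions are forced by the definitions. Suppose that some $K_{\gamma_0}$ minimizes $\mathrm{AC}_\varepsilon$ and $K_\star$ does not. After scaling the axes, the arc from $K_\star$ to $K_{\gamma_0}$ and the closure of $\mathcal R_\varepsilon$ form an admissible pair.

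For the converse, we place two cells in series. Their gains $g$ and $h$ will have a nominal gap of about $h^2$ and an adversarial gap that behaves like
$$\ell\,|1-g|+\Gamma\,|g|\,|h-\alpha|,\qquad \Gamma\gg1.$$
Reducing this below $\ell$ requires $g\neq0$, which forces $h\approx\alpha$ and costs $\alpha^2$. This creates one step in the frontier, and parallel copies create a staircase. The main difficulty is to show that no static gain can avoid the steps by coupling the copies or reading other states. Further penalties, too weakly amplified to affect the frontier, steer $K_\gamma$ along the desired curve.

**Theorem 1.** *Let $(\pi,U)$ be admissible and $\eta>0$. There are a system $(A,B)$ with $A^5=0$, a scale $\beta>0$ and a budget $\varepsilon_0<\infty$ such that the following hold for every $\varepsilon\in[\varepsilon_0,\infty]$.*

1. *For every $\gamma\in(\gamma_\infty,\infty]$, we have $\|\Phi_\varepsilon(K_\gamma)-\pi(\gamma_\infty^2/\gamma^2)\|\le\eta$.*
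2. *The Hausdorff distance between $\mathcal R_\varepsilon$ and $U$ is at most $\eta$.*
3. *A stabilizing controller $K^{\mathrm{mem}}$ of the form $u_t=K'x_t+K''x_{t-1}$ satisfies $\|\Phi_\varepsilon(K^{\mathrm{mem}})\|\le\eta$.*

The curve may thus have loops, and the frontier may be concave or a staircase. Two extreme cases show the range of behavior.

- Take $U=\{(a,b)\in\mathbb R_+^2:\max\{a,b\}\ge1\}$. Then no static compromise exists. Every gain either pays almost the full nominal price or obtains almost none of the available robustness.
- Take $U=\mathbb R_+^2$ and let $\pi$ pass through $(C,C)$ with $C$ large. Then one static gain nearly attains both optima. Yet in each gap, an intermediate $K_\gamma$ is about $C$ times worse than the worse endpoint.

The second case shows that a lower bound on the nominal gap of $K_\gamma$ need not reflect the price of attaining its adversarial cost.

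The systems in Theorem 1 have large entries and are not controllable, and their gaps are small compared with the total costs. The following results remove each of these features, separately, for the failure of monotonicity.

### 3.2 The Nominal Cost Gap and the Closed-Loop Gramian

Steering a single cell does not require large amplifications, because the functions (4) with small $\lambda$ already have dense span.

**Theorem 2.** *Let $G:[0,1]\to\mathbb R_+$ be continuous with $G(0)=0$, and let $\eta>0$. There are a stable single-input system with $\|A\|,\|B\|\le\eta$ and a constant $C>0$ such that*
$$\Big|C\big(\mathrm{NC}(K_\gamma)-\mathrm{NC}(K_\star)\big)-G(\gamma_\infty^2/\gamma^2)\Big|\le\eta\qquad\text{for all }\gamma\in(\gamma_\infty,\infty].$$

The upper bound of Lee et al. (2022) is proportional to $\|W_\infty(A+BK_\gamma,I)\|$. In the appendix proving it, they suggest that this norm may vary monotonically between the $\mathcal H_\infty$ and LQR designs. Its endpoint values would then bound it. To prescribe this norm, we copy the input into one state. We also spread each penalty over a long delay line, which preserves its cost while reducing its contribution to the norm.

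**Theorem 3.** *Let $G:[0,1]\to\mathbb R_+$ be continuous and let $\eta>0$. There are a stable single-input system and a constant $C>0$ such that*
$$\Big|C\,\|W_\infty(A+BK_\gamma,I)\|-G(\gamma_\infty^2/\gamma^2)\Big|\le\eta\qquad\text{for all }\gamma\in(\gamma_\infty,\infty].$$

In particular, the norm can exceed its values at both ends by any factor. Failure of monotonicity also survives small perturbations of the system.

**Corollary 1.** *Let $J(\gamma)$ be either $\mathrm{NC}(K_\gamma)-\mathrm{NC}(K_\star)$ or $\|W_\infty(A+BK_\gamma,I)\|$. For every $C>1$, there are a controllable single-input system with invertible $A$ and levels $\gamma_1>\gamma_2>\gamma_3>C\gamma_\infty$ such that*
$$J(\gamma_2)>C\max\{J(\gamma_1),J(\gamma_3)\}.$$

For this system, no monotone function $\hat J$ satisfies $\hat J\le J\le C\hat J$, even on $\gamma>C\gamma_\infty$. This holds however $\hat J$ depends on controllability, stability or other system parameters.

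## 4 Numerical Example

A reversal can occur in low dimension and involve a fixed fraction of the total cost.

**Proposition 1.** *For every $C<9/8$, there are a five-state single-input system and finite levels $\gamma_1>\gamma_2>\gamma_\infty$ with $\mathrm{NC}(K_{\gamma_1})>C\,\mathrm{NC}(K_\star)$ and $K_{\gamma_2}=K_\star$.*

Fix $\sigma\in(0,1)$. Take one cell with $\xi^+=0$, and attach two penalties with
$$(\omega,k,\lambda^2)=\big(\sigma,\ \Lambda,\ (1-\sigma)\Lambda^2\big)\quad\text{and}\quad\big(\sigma^3,\ 0,\ \Lambda^2\big).$$
Put $V_1=\sigma/(1-(1-\sigma)\theta)$ and $V_2=\sigma^3/(1-\theta)$. Appendix D shows that, for fixed $\theta<1$ and $\Lambda\to\infty$,
$$\frac\kappa\Lambda\to\hat\kappa=\frac{V_1}{1+V_1+V_2},\qquad 
\frac{\mathrm{NC}(K_\gamma)}{\Lambda^2}\to2-2\sigma\hat\kappa+(1+\sigma+\sigma^3)\hat\kappa^2.\tag{7}$$
For $\sigma=0.01$, these limits take the following values.

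| $1-\theta$ | $1$ | $10^{-2}$ | $10^{-4}$ | $10^{-6}$ | $10^{-8}$ |
|---|---|---|---|---|---|
| $\hat\kappa$ | 0.010 | 0.334 | 0.495 | 0.333 | 0.010 |
| $\mathrm{NC}/\Lambda^2$ | 2.000 | 2.106 | 2.238 | 2.106 | 2.000 |

As the adversary strengthens, the first penalty pulls the gain away from the LQR. The second eventually dominates and pulls it back.

## 5 Conclusion

With unrestricted systems and large budgets, the tradeoff curve of adversarially robust LQ control and the Pareto frontier of static feedback can be prescribed together, up to scaling and arbitrarily small error. The nominal cost gap and the closed-loop gramian admit equally arbitrary profiles. Guarantees on the shape of the tradeoff therefore require structural assumptions on the plant, or a richer class of controllers. We leave open whether Theorem 1 holds at a fixed ratio of adversarial budget to noise variance, and how far the constant $9/8$ can be raised.

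## References

A. A. Al Makdah, V. Katewa, and F. Pasqualetti. Accuracy prevents robustness in perception-based control. *American Control Conference*, 2020.

T. Başar and P. Bernhard. *$H^\infty$-Optimal Control and Related Minimax Design Problems*. Birkhäuser, 2nd edition, 1995.

D. S. Bernstein and W. M. Haddad. LQG control with an $H_\infty$ performance bound: a Riccati equation approach. *IEEE Trans. Automat. Control*, 1989.

S. Boyd and C. Barratt. *Linear Controller Design: Limits of Performance*. Prentice Hall, 1991.

L. Chen, Y. Min, M. Belkin, and A. Karbasi. Multiple descent: design your own generalization curve. *NeurIPS*, 2021.

C. Davis, W. M. Kahan, and H. F. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. *SIAM J. Numer. Anal.*, 1982.

C. Foias and A. E. Frazho. Commutant lifting and simultaneous $H^\infty$ and $L^2$ suboptimization. *SIAM J. Math. Anal.*, 1992.

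A. Greenbaum, V. Pták, and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.*, 1996.

A. Javanmard, M. Soltanolkotabi, and H. Hassani. Precise tradeoffs in adversarial training for linear regression. *COLT*, 2020.

B. D. Lee, T. T. C. K. Zhang, H. Hassani, and N. Matni. Performance-robustness tradeoffs in adversarially robust linear-quadratic control. arXiv:2203.10763, 2022.

B. D. Lee, T. T. C. K. Zhang, H. Hassani, and N. Matni. Performance-robustness tradeoffs in adversarially robust control and estimation. arXiv:2305.16415, 2023.

V. Malik, T. Kargin, J. Hajar, and B. Hassibi. Optimal infinite-horizon mixed $H_2/H_\infty$ control. arXiv:2409.20020, 2024.

D. Mustafa and K. Glover. *Minimum Entropy $H_\infty$ Control*. Springer, 1990.

C.-F. Pai, Y. Watanabe, Y. Tang, and Y. Zheng. Policy optimization of mixed $\mathcal H_2/\mathcal H_\infty$ control: benign nonconvexity and global optimality. arXiv:2603.04843, 2026.

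M. A. Rotea and P. P. Khargonekar. $H^2$-optimal control with an $H^\infty$-constraint: the state feedback case. *Automatica*, 1991.

A. A. Stoorvogel and A. J. T. M. Weeren. The discrete-time Riccati equation related to the $H_\infty$ control problem. *IEEE Trans. Automat. Control*, 1994.

S. Ushida and H. Kimura. A counterexample to Mustafa-Glover's monotonicity conjecture. *Systems & Control Letters*, 1996.

## A Proofs from Section 2

### A.1 Proof of Lemma 1

For deterministic $\delta$, the response to $w$ has mean zero, so the expected cost is at least the cost of $\delta$ alone. The norms of the finite-horizon sections of $T_K$ converge to $\|T_K\|_\infty$, which gives the lower bound. For the upper bound, the expected cost over $T$ steps is at most $\|T_K\|_\infty^2\,\mathbb E\sum_{t<T}\|w_t+\delta_t\|^2$. By Minkowski's inequality, the last expectation is at most $T(\sqrt n+\sqrt\varepsilon)^2$. ∎

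### A.2 Proof of Lemma 2

If $P$ is diagonal, so is $M$. The right side of (1) is then a sum of separate terms for the cells and the unpaired states. Minimizing over the input of a cell leaves a multiple of $\xi^2$, so $P'$ is diagonal. By (F1), $P_\gamma$ is diagonal, and the stated formulas are the resulting scalar minimizations. A solution of the scalar equations is a fixed point of (1), so (F2) gives the converse. ∎

### A.3 Proof of Lemma 3

Suppose a finite signed measure on $[0,1]$ annihilates $1/(1-q\theta)$ for every $q\in(0,\frac12]$. Expanding in powers of $q$ shows that all its moments vanish, so the measure is zero. By the Hahn–Banach theorem, these functions have dense span.

If $f(0)=0$, first approximate within $\zeta/3$. Evaluating at zero gives $|\sum_jc_j|\le\zeta/3$. Subtracting this sum from $c_1$ changes the approximant by at most $2\zeta/3$. ∎

## B Proof of Theorem 1

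We choose an integer $N\ge2$ and then positive numbers $\zeta\le1$, $\mu$, $\nu$, $\Lambda$ and $\varepsilon_0$, in that order. Constants in $O(\zeta)$ depend only on $\pi$, $U$ and $N$. All other asymptotic notation refers to $\Lambda\to\infty$ with the earlier choices fixed, and is uniform over the levels and controllers considered. Subscripts on signals index coordinates, and time is written as an argument.

### B.1 Lifting the Curve to a Path of Gains

Write $\pi=(a,b)$, and let $\phi(\ell)=\min\{a':(a',\ell)\in U\}$ for $\ell\ge0$. This function is nonincreasing, is at most $1$, and vanishes for $\ell\ge1$. A point $(a',\ell)\in\mathbb R_+^2$ lies in $U$ exactly when $a'\ge\phi(\ell)$. Set
$$\ell_i=1-\frac{i-1}N\quad(0\le i\le N),\qquad\sigma=N^{-4},\qquad\Gamma=N^3\sigma^{-N}.$$
Define $\alpha_1,\dots,\alpha_N\in[0,1]$ by $\sum_{i\le j}\alpha_i^2=\phi(\ell_{j-1})$. In particular $\alpha_1=0$. For $\ell\ge0$, let
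$$g_1(\ell)=1-\ell,\qquad g_i(\ell)=(1-\ell/\ell_i)_+\quad(2\le i\le N),$$
$$h_i(\ell)=\alpha_i\min\{1,N(\ell_{i-1}-\ell)_+\}\quad(1\le i\le N).$$
These continuous functions satisfy
$$\max_i\ell_i|1-g_i(\ell)|=\ell,\qquad g_i(\ell)\big(h_i(\ell)-\alpha_i\big)=0,\qquad\sum_{i=1}^Nh_i(\ell)^2\le\phi(\ell).\tag{8}$$
The first identity is immediate. For the second, $h_1=\alpha_1=0$, and for $i\ge2$ the condition $g_i(\ell)\ne0$ implies $\ell<\ell_i$ and hence $h_i(\ell)=\alpha_i$. For the third, let $j$ be the largest index with $h_j(\ell)\ne0$, if there is one. Then $\ell_{j-1}>\ell$, and the sum is at most $\phi(\ell_{j-1})\le\phi(\ell)$.

The system has cells $(v_i,\xi_i)$ for $1\le i\le N$ and $(r_i,y_i)$ for $0\le i\le N$. Their desired gains are
$$f_{v_i}(\theta)=\sigma^ig_i(b(\theta)),\qquad f_{r_i}(\theta)=h_i(b(\theta))\qquad(1\le i\le N),$$
$$f_{r_0}(\theta)=\Big(a(\theta)-\sum_{i=1}^Nh_i(b(\theta))^2\Big)^{1/2}.$$
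The square root is real by (8), since $\pi(\theta)\in U$. All these paths are continuous and vanish at $\theta=0$. For $i\ge1$, they end at $f_{v_i}(1)=\sigma^i$ and $f_{r_i}(1)=\alpha_i$. Choose $\theta_0\in(0,1)$ so that each path $f$ satisfies $|f(\theta)-f(1)|\le\zeta$ on $[\theta_0,1]$.

### B.2 The System

Let $y_0^+=0$, and for $1\le i\le N$ let
$$s_i^+=0,\qquad\bar s_i^+=\Lambda s_i,\qquad\xi_i^+=\frac\mu\Lambda\bar s_i,\qquad y_i^+=\mu v_i .$$
The vectors $s,\bar s,\xi,y,v,r$ collect the coordinates $1,\dots,N$, and the full input is $u=(v,r,r_0)$. We attach three kinds of penalties.

*Steering penalties.* For each cell, apply Lemma 3 to its desired path, with accuracy $\zeta$ and $\sum_jc_j=0$. Choose positive weights with $\sum_j\omega_j\le\zeta$. Attach penalties with these weights, targets $k_j=c_j/\omega_j$ and amplifications $\sqrt{q_j}\Lambda$. Put
$$\bar p=14+3\max_{1\le i\le N}\sum_j\omega_j(\alpha_i-k_j)^2,$$
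where the sum runs over the steering penalties of $r_i$. Choose $\mu$ with $\mu^2\bar p\le\zeta$.

*Pins.* For $1\le i\le N$, attach two penalties with amplification $\Lambda$. The one on $v_i$ has target $\sigma^i$ and weight $(\nu\ell_i/(\mu\sigma^i))^2$. The one on $r_i$ has target $\alpha_i$ and weight $(\nu\Gamma/\mu^2)^2$. Choose $\nu$ so that all these weights are at most $\zeta(1-\theta_0)$. Stacked together, the pin states obey
$$o_{\rm pin}^+=\frac{\nu e}{\sqrt{1+\Lambda^2}},\qquad\bar o_{\rm pin}^+=\Lambda o_{\rm pin},$$
where $e=(e^v,e^r)$ has coordinates
$$e_i^v=\frac{\ell_i}{\mu\sigma^i}(v_i-\sigma^i\xi_i),\qquad e_i^r=\frac\Gamma{\mu^2}(r_i-\alpha_iy_i).$$

*Counterweights.* For each pin, add a penalty on the same cell with the same weight, the opposite target, and amplification $\Lambda/\sqrt2$.

The system is cellular. The longest path in the graph of $A$ is $s\to\bar s\to\xi\to o\to\bar o$, so $A^5=0$. On every cell, the penalties satisfy $\sum\omega k=0$ and $\sum\omega\le3\zeta$. Set $\beta=\nu\Lambda$, and write $\Phi_\infty=(\Delta_2,\Delta_\infty)$.

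Let $K(g,h)$ denote the gain with $v_i=\sigma^ig_i\xi_i$ and $r_i=h_iy_i$, the latter including $i=0$. Define $K^{\rm mem}$ by
$$v_i(t)=\sigma^i\xi_i(t),\qquad r_i(t)=\alpha_i\mu\sigma^i\xi_i(t-1),\qquad r_0(t)=0.$$
These controllers create no cycles, so they are stabilizing.

### B.3 The Two Costs

**Lemma 4.** *We have $K_\star=0$. Under every stabilizing linear time-invariant controller, the stationary nominal input satisfies*
$$\mathbb E\|u\|^2\le\Delta_2\le(1+4\zeta)\,\mathbb E\|u\|^2.$$

*Proof.* Sum (3) over the penalties of each cell. The cross terms cancel because $\sum\omega k=0$. The variances of $s,\bar s,\xi,y_0$ do not depend on the controller, and $\mathbb Ey_i^2=1+\mu^2\mathbb Ev_i^2$. Hence $\mathrm{NC}(K)-\mathrm{NC}(0)$ is a linear combination of the input variances.

Each input has coefficient $1+\sum\omega$. For $v_i$ there is an additional term $\mu^2(1+\sum\omega k^2)$, with this sum taken over the penalties of $r_i$. The steering penalties satisfy $\sum\omega_jk_j^2\le\sum\omega_j(\alpha_i-k_j)^2$, and the pin and counterweight contribute at most $2$. So the additional term is at most $\mu^2\bar p\le\zeta$. All coefficients therefore lie in $[1,1+4\zeta]$, which proves both claims. ∎

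Suppose $(g,h)$ is bounded in terms of $\pi$, $U$ and $N$. Then the states $\xi_i$ and $y_i$ have variance $1+O(\zeta)$ under $K(g,h)$, and so
$$\Delta_2(K(g,h))=\sum_{i=1}^N\sigma^{2i}g_i^2+\sum_{i=0}^Nh_i^2+O(\zeta).\tag{9}$$

Split the disturbance as $d=(d^s,d^o,d')$. Here $d^s$ enters $s$, $d^o$ enters $o_{\rm pin}$, and $d'$ enters the remaining states. Let $E$ be the closed-loop map from $d^s$ to $e$, with impulse response matrices $E(t)$. Put $\nu'=\nu\Lambda/\sqrt{1+\Lambda^2}$.

**Lemma 5.** *Every stabilizing linear time-invariant controller satisfies*
$$\|T_K\|_\infty^2\ge\Lambda^2+\nu'\Lambda\|E(t)\|\qquad\text{for all }t.\tag{10}$$
*For $K(g,h)$ with $(g,h)$ in a bounded set, and for $K^{\rm mem}$,*
$$\|T_K\|_\infty^2\le\Lambda^2+\nu\Lambda\|E\|_\infty+O(1).\tag{11}$$

*Proof.* Choose unit vectors with $E(t)\chi=\|E(t)\|\chi'$. Apply the unit-energy disturbance $d^s(0)=\chi/\sqrt2$, $d^o(t)=\chi'/\sqrt2$. The second impulse does not affect $e(t)$, so
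$$\bar s(2)=\frac{\Lambda\chi}{\sqrt2},\qquad\bar o_{\rm pin}(t+2)=\frac{(\Lambda+\nu'\|E(t)\|)\chi'}{\sqrt2}.$$
Adding their energies gives (10).

For (11), let $\|d\|=1$ and $\varrho=\|d'\|$. Under the stated controllers, the inputs and all unbarred states have $\ell^2$ norm $O(1)$. The signal $e$ does not depend on $d^o$, and $\|e-Ed^s\|=O(\varrho)$. Thus
$$\|\bar s\|\le\Lambda\|d^s\|+\varrho,\qquad\|\bar o_{\rm pin}\|\le\Lambda\|d^o\|+\nu\|E\|_\infty\|d^s\|+O(\varrho).$$
The other penalties have amplification at most $\Lambda/\sqrt2$, so their barred states have joint norm at most $\Lambda\varrho/\sqrt2+O(1)$. Squaring, adding, and using $2\|d^s\|\|d^o\|\le1$ gives
$$\|T_Kd\|^2\le\Lambda^2+\nu\Lambda\|E\|_\infty-\tfrac12\Lambda^2\varrho^2+O(\Lambda\varrho+1).$$
The sum of the last two terms is bounded above by a constant, uniformly in $\varrho$. ∎

Under $K(g,h)$, the disturbance $d_i^s$ reaches $e_i^v$ at delay $3$ with coefficient $\ell_i(g_i-1)$. It reaches $e_i^r$ at delay $4$ with coefficient $\Gamma\sigma^ig_i(h_i-\alpha_i)$. There are no other terms in $E$. Taking $g_i=1$ and $h_i=\alpha_i$ gives $E=0$, so Lemma 5 yields
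$$\gamma_\infty^2=\Lambda^2+O(1).\tag{12}$$
Consequently, for bounded $(g,h)$ and with maxima over $1\le i\le N$,
$$\Big|\Delta_\infty(K(g,h))-\max_i\ell_i|1-g_i|\Big|\le\Gamma\max_i|g_i(h_i-\alpha_i)|+o(1).\tag{13}$$

### B.4 The Central Gains

**Lemma 6.** *For large $\Lambda$ and every $\gamma\in(\gamma_\infty,\infty]$, the gain $\kappa$ of $K_\gamma$ on a cell with desired path $f$ satisfies $\kappa=f(\theta)+O(\zeta)$.*

*Proof.* By (12), the limit (5) applies. For large $\Lambda$, all steering penalties and counterweights have $\psi\le3$. On each cell, the steering penalties give $|\sum_jc_j\psi_{\lambda_j}-f(\theta)|\le2\zeta$ for all $\theta\in[0,1)$.

For $i\ge1$, insert $k=\alpha_i$ in the minimum (2) defining $p_{y_i}$. The pin then contributes zero, however large its factor $\psi_\Lambda$ is. The remaining terms give $p_{y_i}\le\bar p$. Hence $\mu^2m_{y_i}\le2\zeta$ for large $\Lambda$, and this is the only term in (2) for $v_i$ that does not come from a penalty.

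Formula (2) now gives
$$\kappa=\frac{f(\theta)+O(\zeta)+\Pi f(1)}{1+\zeta'+\Pi},\qquad0\le\zeta'\le8\zeta.$$
Here $\Pi\ge0$ is the pin weight times $\psi_\Lambda$, and $\Pi=0$ for the cell of $r_0$. Therefore
$$|\kappa-f(\theta)|\le O(\zeta)+\frac\Pi{1+\Pi}\,|f(1)-f(\theta)|.$$
For $\theta\le\theta_0$, the limit (5) and the choice of $\nu$ give $\Pi\le2\zeta$. For $\theta\ge\theta_0$, we have $|f(1)-f(\theta)|\le\zeta$. ∎

### B.5 A Lower Bound for All Static Gains

**Lemma 7.** *For large $\Lambda$, every stabilizing static gain satisfies $(\Delta_2+8/N,\ \Delta_\infty+4/N)\in U$.*

*Proof.* Both gaps are nonnegative, and the claim is immediate if either exceeds $1$. Assume that $\Delta_2\le1$ and $\ell:=\Delta_\infty\le1$. By Lemma 4,
$$\sum_{t\ge0}\|K(A+BK)^t\|_F^2=\mathbb E\|u\|^2\le\Delta_2\le1.\tag{14}$$

*The gain can make little use of the penalty states.* Let $\mathbf 1_o$ and $\mathbf 1_{\bar o}$ be the coordinate vectors of any penalty. Then
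$$K(A+BK)\mathbf 1_o=\lambda K\mathbf 1_{\bar o}+KBK\mathbf 1_o.$$
Every amplification is a fixed positive multiple of $\Lambda$, and $\|B\|=O(1)$. Thus (14) gives $\|K\mathbf 1_{\bar o}\|=O(1/\Lambda)$.

Consider the response to a unit impulse $d^s(0)=\chi$. By (14), $\|u(t)\|\le1$ at all times. The states $\xi$ and $y$ are therefore $O(1)$, and each penalty has $o(t)=O(1/\Lambda)$ and $\bar o(t)=O(1)$. So the penalty states contribute $O(1/\Lambda)$ to $Kx(t)$.

*Two matrix inequalities.* Let $S=\operatorname{diag}(\sigma^i)$, $D=\operatorname{diag}(\ell_i)$ and $D_\alpha=\operatorname{diag}(\alpha_i)$, with $1\le i\le N$. Define the matrix $X$ by $v(3)=\mu SX\chi$, and let $H$ be the block of $K$ from $y$ to $r$. Whatever the gain, $\xi(3)=\mu\chi$, and $s,\bar s,\xi,y_0$ vanish at time $4$. Hence $y(4)=\mu^2SX\chi$ and $r(4)=Hy(4)+O(1/\Lambda)$. It follows that
$$e^v(3)=D(X-I)\chi,\qquad e^r(4)=\Gamma(H-D_\alpha)SX\chi+O(1/\Lambda).$$
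By (10) and (12), $\|E(t)\|\le\ell+o(1)$. For large $\Lambda$ we obtain
$$\|D(X-I)\|\le\ell+\frac1N,\qquad\|(H-D_\alpha)SX\|\le\frac2\Gamma.\tag{15}$$

*The nominal price.* If $\ell+2/N>1$, the claim is immediate. Otherwise let $j$ be the largest index with $\ell_j\ge\ell+2/N$. Then $1\le j<N$ and $\ell_{j-1}<\ell+4/N$.

Split the first $j$ columns of $X$ into the upper $j\times j$ block $X_1$ and the lower block $X_2$. Split $S=\operatorname{diag}(S_1,S_2)$ accordingly. The first inequality in (15) gives
$$\|X_1-I\|\le\frac{\ell+1/N}{\ell_j}\le1-\frac1N,\qquad\|X_2\|\le\frac{\ell+1/N}{\ell_N}\le N.$$
In particular $\|X_1^{-1}\|\le N$. Multiply the first $j$ columns of $(H-D_\alpha)SX$ on the right by $X_1^{-1}S_1^{-1}$. The second inequality in (15) yields
$$\left\|(H-D_\alpha)\begin{bmatrix}I\\Z\end{bmatrix}\right\|\le\frac{2N\sigma^{-N}}\Gamma=\frac2{N^2},\qquad Z=S_2X_2X_1^{-1}S_1^{-1}.$$
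Here $\|Z\|\le\sigma^{j+1}N^2\sigma^{-j}=N^{-2}$ and $\|H-D_\alpha\|\le2$. So the first $j$ columns of $H-D_\alpha$ have norm at most $4/N^2$. This implies $H_{ii}^2\ge\alpha_i^2-8/N^2$ for $i\le j$. By (14),
$$\Delta_2\ge\sum_{i\le j}H_{ii}^2\ge\phi(\ell_{j-1})-\frac8N\ge\phi\Big(\ell+\frac4N\Big)-\frac8N.\qquad∎$$

### B.6 Completing the Proof

First take $\varepsilon=\infty$, and let $\bar b=\max_\theta b(\theta)\ge1$.

For part 1, Lemmas 2 and 6 show that $K_\gamma=K(g,h)$ with parameters within $O(\zeta)$ of the desired ones. Since $|g_i(b(\theta))|\le\bar b$, equations (8), (9) and (13) give
$$|\Delta_2(K_\gamma)-a(\theta)|\le2\sigma^2\bar b^2+O(\zeta),\qquad|\Delta_\infty(K_\gamma)-b(\theta)|\le O(\zeta)+o(1).$$

For part 2, Lemma 7 gives $\mathcal R_\infty+(8/N,4/N)\subseteq U$. Conversely, take $(a',b')\in U$ and put $\ell=\min\{b',1\}$, so that $\phi(\ell)\le a'$. Use the gain with parameters $g_i(\ell)$, $h_i(\ell)$ and $h_0=0$. By (8), (9) and (13), it satisfies
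$$\Delta_2\le a'+2\sigma^2+O(\zeta),\qquad\Delta_\infty\le b'+o(1).$$

For part 3, under $K^{\rm mem}$ we have $e^v=0$, and $e^r$ depends only on the disturbance entering $y$. Hence $E=0$, and Lemma 5 with (12) gives $\Delta_\infty=o(1)$. Lemma 4 gives $0\le\Delta_2\le2\sigma^2+O(\zeta)$.

Choose $N$ large, then $\zeta$ small, then $\mu$ and $\nu$ as in B.2, and then $\Lambda$ large. All three parts now hold for $\varepsilon=\infty$ with error $\eta/2$.

The system is now fixed. For finite $\varepsilon$, put $\iota=(1+\sqrt{n/\varepsilon})^2-1$. Lemma 1 gives
$$\Delta_\infty(K)-\frac{\iota\gamma_\infty^2}\beta\le\frac{\mathrm{AC}_\varepsilon(K)-\mathrm{AC}_\varepsilon^\star}{\beta\varepsilon}\le\Delta_\infty(K)+\frac{\iota\|T_K\|_\infty^2}\beta .$$
The error on the left is uniform over all controllers. The right inequality is needed only for $K_\gamma$, for the gains exhibited in part 2, and for $K^{\rm mem}$, whose $\mathcal H_\infty$ norms are uniformly bounded. Since $\iota\to0$, a large $\varepsilon_0$ completes the proof. ∎

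## C Proofs for Section 3.2

### C.1 Proof of Theorem 2

Put $\lambda=\eta/2$, and let $\tau_0\in(0,1)$ solve $(1-\tau_0)^2=\lambda^2\tau_0$. Write $\tau=\theta\tau_0$; we check below that $\tau_0=\gamma_\infty^{-2}$. The function $\vartheta=\lambda^2\tau/(1-\tau)^2$ of $\theta$ is a homeomorphism of $[0,1]$. From (4),
$$(1+q\lambda^2)\psi_{\sqrt q\lambda}-\psi_0=\frac{q\lambda^2}{(1-\tau)^3}\cdot\frac1{1-q\vartheta}.$$
By Lemma 3, the functions $\psi_{\lambda'}$ with $0\le\lambda'\le\lambda/\sqrt2$ have dense span in $C[0,1]$. Choose a combination $F=\sum_{j=1}^Jc_j\psi_{\lambda_j}$ of them so close to $\sqrt G$ that $|(F-F(0))^2-G|\le\eta/2$.

Take one cell with $\xi^+=0$. Attach penalties with a common small weight $\omega$, targets $c_j$ and amplifications $\lambda_j$. Add one penalty with weight zero and amplification $\lambda$. Then $A$ is nilpotent, $\|A\|\le\lambda+O(\sqrt\omega)$ and $\|B\|=O(\sqrt\omega)$.

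The conditions $p_o,p_{\bar o}<\gamma^2$ for the last penalty force $\tau<\tau_0$. Conversely, if $\tau<\tau_0$, these conditions hold for every penalty, and $p_\xi\le1+\omega\sum_j\psi_{\lambda_j}c_j^2<1/\tau_0$ for small $\omega$, uniformly in $\tau$. By (F1) and Lemma 2, $\gamma_\infty^{-2}=\tau_0$.

By (6), the gain is $\kappa(\theta)=\omega F(\theta)+O(\omega^2)$, uniformly in $\theta$. By (3), the nominal cost is a quadratic in $\kappa$ with leading coefficient $1+J\omega$, minimized at $\kappa(0)$. Hence
$$\omega^{-2}\big(\mathrm{NC}(K_\gamma)-\mathrm{NC}(K_\star)\big)=(F(\theta)-F(0))^2+O(\omega).$$
Take $\omega$ small and $C=\omega^{-2}$. ∎

### C.2 Proof of Theorem 3

Apply Lemma 3 to $2\sqrt G$, and then choose $\omega>0$ small, so that
$$F(\theta)=\frac{\sum_{j=1}^Jc_j/(1-q_j\theta)}{2+\omega\sum_{j=1}^J1/(1-q_j\theta)}$$
satisfies $|F^2-G|\le\eta/2$. For a large integer $L$, put $\Lambda=L^2$, $\varrho=L^{7/4}$, $q_0=1$ and $\lambda_j=\sqrt{q_j}\Lambda$. Define a system with one cell $(u,\xi)$ by
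$$\xi^+=0,\qquad y^+=u,\qquad o_0^+=0,\qquad o_j^+=\frac{\sqrt\omega}{\lambda_j}\Big(u-\frac{\varrho c_j}\omega\xi\Big)\quad(1\le j\le J),$$
$$z_{j,1}^+=\frac{\lambda_j}{\sqrt L}o_j,\qquad z_{j,l+1}^+=z_{j,l}\qquad(0\le j\le J,\ 1\le l<L).$$
It is cellular, and $A$ is nilpotent. Asymptotics below refer to $L\to\infty$.

*The gain.* A unit impulse into $o_0$ costs at least $\Lambda^2$ under any controller, so $\gamma_\infty\ge\Lambda$. Let $\tau\le L^{-4}$. Along a delay line, the equations of Lemma 2 read $p_L=1$ and $p_l=1+m_{l+1}$. Whenever $p_l\le2L$, we have $0\le m_l-p_l\le8L^{-2}$. For $L\ge3$, backward induction gives $L\le m_1\le L+8/L$. Thus, uniformly in $\tau$,
$$p_{o_j}=(1+o(1))\lambda_j^2\quad(j\ge0),\qquad m_{o_j}=\frac{(1+o(1))\lambda_j^2}{1-q_j\Lambda^2\tau}\quad(j\ge1).$$
Also $m_y=1+o(1)$, and taking $k=0$ in (2) gives $p_\xi=O(\varrho^2)=o(\Lambda^2)$.

For any fixed $c>1$ and large $L$, these values are all below $\gamma^2$ at $\gamma=c\Lambda$. Lemma 2 therefore gives $\gamma_\infty/\Lambda\to1$, so $\Lambda^2\tau=\theta+o(1)$. Formula (2) yields $\kappa/\varrho=F(\theta)+o(1)$, uniformly in $\theta$.

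*The gramian.* Arrange the states in the layers
$$\{\xi\},\qquad\{y,o_0,\dots,o_J\},\qquad\{z_{0,l},\dots,z_{J,l}\}\quad(1\le l\le L).$$
The matrix $A+BK_\gamma$ maps each layer into the next, and the last to zero. So the gramian is block diagonal, with blocks of size at most $J+2$. Its diagonal entries are the nominal variances. These are $1+\kappa^2$ for $y$, $O(1)$ for $\xi$ and each $o_j$, and $O(\Lambda^2/L+L)=O(L^3)$ for each $z_{j,l}$.

The norm of a positive semidefinite block lies between its largest diagonal entry and its trace. Hence $\|W_\infty(A+BK_\gamma,I)\|=\kappa^2+O(L^3)$. Since $\varrho^2=L^{7/2}$, the theorem follows with $C=\varrho^{-2}$ and $L$ large. ∎

### C.3 Proof of Corollary 1

Choose $0<\theta_1<\theta_2<\theta_3<C^{-2}$. Take a continuous $G\ge0$ that equals $1$ at $\theta_2$ and vanishes at $0$, $\theta_1$ and $\theta_3$. Theorem 2 or 3 with $\eta<1/(C+1)$ gives the strict inequality at the levels $\gamma_i=\gamma_\infty/\sqrt{\theta_i}$.

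Fix these levels and perturb $(A,B)$. A fixed stabilizing gain remains stabilizing, and its $\mathcal H_\infty$ norm varies continuously. So $\gamma_\infty$ is upper semicontinuous, and $\gamma_3>C\gamma_\infty$ persists.

The derivative of (1) at $P_\gamma$ is $X\mapsto\tilde A^\top X\tilde A$, where $\tilde A=(I-\tau P_\gamma)^{-1}(A+BK_\gamma)$ is stable. By the implicit function theorem and (F1), each $K_{\gamma_i}$ depends continuously on $(A,B)$, and so does $J(\gamma_i)$. The inequality thus holds on an open set of systems. Controllable pairs with invertible $A$ are dense, so this set contains one. ∎

## D Proof of Proposition 1

For the second penalty, $p_o>\Lambda^2$, so (F1) gives $\gamma_\infty\ge\Lambda$. Fix $\theta<1$ and consider $\tau=\theta/\Lambda^2$. The values of $\tau p_o$ for the two penalties tend to $(1-\sigma)\theta$ and $\theta$. Taking $k=0$ in (2) gives $\limsup\tau p_\xi\le\theta V_1<1$. Lemma 2 therefore gives $\gamma_\infty/\Lambda\to1$, and (7) follows from (3), (5) and (6).

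Put $\theta_1=1-\sigma^2$. As $\sigma\to0$, we have $\hat\kappa(0)\to0$ and $\hat\kappa(\theta_1)\to\frac12$. The ratio of the limiting nominal costs at $\theta_1$ and at $0$ thus tends to $9/8$. Fix $\sigma$ so that this ratio exceeds $C$ and $\hat\kappa(\theta_1)>\hat\kappa(0)$.

As $\theta\to1$, we have $\hat\kappa(\theta)\to0<\hat\kappa(0)$. Choose $\theta_3\in(\theta_1,1)$ with $\hat\kappa(\theta_3)<\hat\kappa(0)$. For large $\Lambda$, these strict inequalities also hold for the exact costs and gains. The gain (6) is continuous in $\theta$, so it equals $\kappa(0)$ at some $\theta_2\in(\theta_1,\theta_3)$. The levels $\gamma_i=\gamma_\infty/\sqrt{\theta_i}$ for $i=1,2$ have the required properties. ∎
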